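\documentclass[pre,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\begin{document}

\title{Random matrix correlations with bounded or power-law level spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spacing distribution and the number variance are the two standard measures of spectral fluctuations, and data on soft spectra suggest that they can vary independently. We ask how much freedom the first retains when the second is exactly that of random matrix theory at every length. For every $\beta>0$ and every $m\ge2$, we construct a stationary point process whose first $m$ correlation functions coincide with those of the bulk $\beta$-ensemble and whose spacings are bounded. The least possible bound lies between $cm$ and $Cm(\log m)^{16}$, with constants depending on $\beta$. A second stationary process with the same first $m$ correlation functions has a spacing tail bounded below by a power law. We do not claim that these processes are ergodic, but the first one yields a deterministic sequence with bounded gaps and the same correlations up to order $m$. In particular, Montgomery's pair correlation law does not by itself force a sequence to have arbitrarily large gaps.
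\end{abstract}

\maketitle

\section{Introduction}

Since the work of Wigner, Dyson and Mehta, spectra have been compared with random matrix theory (RMT) mainly through two quantities, the nearest-neighbor spacing distribution (NND) and the number variance (NV) \cite{Mehta}. Agreement in statistics of this kind is the evidence for the RMT description of chaotic quantum systems \cite{BGS} and of the zeros of the Riemann zeta function \cite{Mont}. The tridiagonal models of Ref.~\cite{DE} extended the theory to every Dyson index $\beta>0$. Their unfolded bulk spectrum converges to a stationary point process called $\Sine$ \cite{VV1,KS}. Its NV grows logarithmically, and its NND is log-concave \cite{John} with a Gaussian tail \cite{VV2}.

Xie, Deng and Pato \cite{XDP} measured both quantities in spectra built from texts, proteins and DNA. They observed that the two can behave independently, and they called such spectra soft. Some of their spacing distributions have power-law tails. To describe the data they combined the $\beta$-ensemble with a random dilation and with the random removal of levels \cite{BP}.

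Their observation raises the question of how far one of the two measures constrains the other. One direction is elementary. Given the NND of $\Sine$, independent spacings with that law produce a linear NV, while a lattice with a random step produces a quadratic one. The opposite direction is much more restrictive, because knowing the NV at all lengths amounts to knowing the whole pair correlation function. That direction is our subject. We fix the NV, and with it any finite number of higher correlation functions.

The sequence of all correlation functions does determine $\Sine$ \cite{Lenard}. The realizability of finitely many, and the non-uniqueness of the realizing process, were studied in Refs.~\cite{CL,KLS}. For Poisson correlations it is known that a few orders force some moderately long gaps \cite{ABR,AC}. There, very long gaps are easy to avoid, since disjoint cells are independent and can be modified one at a time. Lagarias and Rodgers \cite{LR} found a lattice process that imitates the $\beta=2$ correlations, but only against band-limited test functions. None of these methods removes the long gaps of $\Sine$ while keeping its correlations exactly. The levels interact at all distances, and the number of levels in an interval is a function of the levels outside it \cite{DHLM}, so a hole can be detected from its exterior.

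Throughout, $\Sine$ has unit density. We say that a point process \emph{agrees with $\Sine$ to order $m$} if the two have the same correlation functions of orders $1,\dots,m$. For $m\ge2$ the two number variances $\Sigma^2(L)$ are then equal for every $L$. Our main result is the following.

\begin{theorem}\label{T1}
For every $\beta>0$ there are constants $c,C>0$ such that, for every $m\ge2$:

(a) there is a stationary simple point process which agrees with $\Sine$ to order $m$ and in which, almost surely, every spacing is at most $Cm(\log m)^{16}$;

(b) every stationary point process which agrees with $\Sine$ to order $m$ has spacings larger than $cm$ with positive probability.
\end{theorem}

Thus $m$ correlation functions force gaps up to length $m^{1+o(1)}$ and no further. They are also compatible with gaps that are far more frequent than in RMT. Let $T(s)$ be the probability that the spacing following a typical level exceeds $s$.

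\begin{theorem}\label{T2}
For every $\beta>0$ and $m\ge2$ there are $c,\kappa>0$ and a stationary simple point process which agrees with $\Sine$ to order $m$ and satisfies $T(s)\ge cs^{-\kappa}$ for $s\ge1$. Every stationary process which agrees with $\Sine$ to order $2$ satisfies $T(s)=O(s^{-3}\log s)$ as $s\to\infty$.
\end{theorem}

Both constructions move levels according to a \emph{signed} transition kernel. The signs make the first $m$ correlations exactly invariant, and the work lies in proving that the resulting measure is nonnegative. The cancellation is of the kind familiar from $m$-wise independent random variables \cite{BGP}. The link between avoiding rare events and the positivity of a partition function is inspired by Ref.~\cite{SS}.

Section II proves Theorem \ref{T1} and Section III proves Theorem \ref{T2}. Section IV treats thinned spectra and single sequences, and Section V concludes. Three lemmas are proved in Appendices A, B and C.

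\section{Beta ensemble without long gaps}

We first collect the known facts that are needed. We then locate the stretches of a spectrum that are too sparse, repair one stretch, and finally combine all the repairs. In this section and in Appendices A and B, the constants $c,C$ depend only on $\beta$.

\subsection{The $\beta$-ensemble}

Let $P$ be the law of $\Sine$. Let $\cN(L)$ be the number of levels in $[0,L]$, and let $E(L)$ be the probability that $\cN(L)=0$. Under $P$, for $L\ge1$,
\begin{equation}\label{known}
\Sigma^2(L)\le C\log(2+L),\qquad E(L)\ge e^{-CL^2},\qquad P(\cN(L)\ge j)\le e^{-j^2}\quad(j\ge CL).
\end{equation}
The first bound is from Ref.~\cite{NV} and the second from Ref.~\cite{VV2}. The third follows from the overcrowding estimate of Ref.~\cite{HV}, in the uniform form given in Ref.~\cite{DM}. In particular, all moments of $\cN(L)$ are finite. By the first bound and the ergodic theorem, the ordered levels $x=(x_j)_{j\in\Z}$ satisfy $x_j/j\to1$ as $|j|\to\infty$. All configurations below have this property.

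We also use the Dobrushin--Lanford--Ruelle equations of Ref.~\cite{DHLM}. Let $\Lambda$ be a bounded interval around the origin. Given the levels outside $\Lambda$, the number of levels inside is fixed, and their density is
\begin{equation}\label{DLR}
p(x)\propto\prod_{x_i<x_j\ {\rm in}\ \Lambda}|x_i-x_j|^\beta\prod_{x_i\in\Lambda}\omega_\Lambda(x_i),\qquad
\omega_\Lambda(t)=\lim_{r\to\infty}\prod_{x_j\notin\Lambda,\ |x_j|\le r}\Big|1-\frac t{x_j}\Big|^\beta .
\end{equation}
We write $p(x)/p(x')=e^{-\beta[H(x)-H(x')]}$, where $H(x)-H(x')$ is the change in the pair energy $-\sum_{i<j}\log|x_i-x_j|$. If the moved levels keep their sum, this change is an absolutely convergent series.

Positivity will come from the following criterion.

\begin{lemma}[Refs.~\cite{KP,PY,Uel}]\label{Lpos}
Let $\Gamma$ be a finite set, let $z:\Gamma\to\R$, and let $u:\Gamma^2\to(-\infty,\infty]$ be symmetric with $u(\gamma,\gamma)=\infty$. Suppose that $a,b:\Gamma\to[0,\infty)$ satisfy, for all $X\subset\Gamma$ and $\gamma\in\Gamma$,
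\begin{equation}\label{KP}
\sum_{\{\gamma,\gamma'\}\subset X}u(\gamma,\gamma')\ge-\sum_{\gamma\in X}b(\gamma),\qquad
\sum_{\gamma'\in\Gamma}|z(\gamma')|e^{a(\gamma')+b(\gamma')}\big(1-e^{-|u(\gamma,\gamma')|}\big)\le a(\gamma),
\end{equation}
where the first sum is over pairs of distinct elements. Then
\[
Z=\sum_{X\subset\Gamma}\ \prod_{\gamma\in X}z(\gamma)\prod_{\{\gamma,\gamma'\}\subset X}e^{-u(\gamma,\gamma')}>0 .
\]
\end{lemma}

Under the first condition, the tree-graph inequality of Refs.~\cite{PY,Uel} bounds the Mayer series of $\log Z$ by a sum over trees with vertex weights $|z|e^b$ and edge weights $1-e^{-|u|}$. The second condition makes that sum converge. Hence $Z$ is the exponential of a real number.

\subsection{Signed moves}

A \emph{statistic of order $m$} is a linear combination of a constant and of sums $\sum f(x_{i_1},\dots,x_{i_r})$ over distinct indices, where $r\le m$ and $f$ is bounded with compact support. Two processes agree to order $m$ exactly when these statistics have the same means.

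Suppose that finitely many disjoint groups of levels each have a first and a second position. Let $x^S$ be the configuration in which the groups in $S$ take their second position. For a statistic $F$ of order $m$, $F(x^S)$ is a polynomial of degree at most $m$ in the indicator variables of $S$. M\"obius inversion therefore gives
\begin{equation}\label{mob}
F(x^{\rm all})=\sum_{|U|\le m}\ \sum_{S\subset U}(-1)^{|U\setminus S|}F(x^S).
\end{equation}

Our kernels $K(x,x')$ are real, have finite support in $x'$, and move levels inside $\Lambda$ by amounts from a fixed countable set. Translations and permutations preserve Lebesgue measure, so $K$ sends the density (\ref{DLR}) to the signed density
\begin{equation}\label{image}
q(x')=\sum_x p(x)K(x,x').
\end{equation}
If $K$ preserves every statistic of order $m$, and if $q\ge0$ for almost every exterior, we obtain a point process $Q_\Lambda$ which agrees with $P$ to order $m$.

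To reach a stationary process, we perform the construction with $m+1$ in place of $m$. The counts then have bounded moments of order $m+1$. Hence the laws $Q_\Lambda$ are tight, and statistics of order $m$ are uniformly integrable. Take a limit point $Q_\infty$ as $\Lambda\uparrow\R$, average it over shifts in $[-t,t]$, and take a limit point as $t\to\infty$. The moment bounds persist, so this \emph{stationary limit} agrees with $P$ to order $m$. It is simple, because its pair correlation measure does not charge the diagonal.

\subsection{Sparse blocks}

We locate sparse stretches by means of the blocks of isotonic regression \cite{BBBB}. For $g\ge2$, define $Y_r$, up to a constant, by $Y_r-Y_{r-1}=x_r-gr$. Then $Y_r\sim(1-g)r^2/2$. So $Y$ has a least concave majorant, and the set where the two touch is unbounded in both directions. If $a<b$ are consecutive contact points, we call $B=\{a+1,\dots,b\}$ a \emph{$g$-block}. Its \emph{span} is $[x_{a+1},x_b]$.

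Let $(\ell_j)_{j\in\Z}$ be the arithmetic progression of step $g$ that has the same sum over $B$ as $x$. The line through the two contact points lies above $Y$, strictly so between them. This means that
\begin{align}
&\sum_{a<j\le r}(\ell_j-x_j)>0\qquad(a<r<b),\label{B1}\\
&\sum_{b<j\le r}(\ell_j-x_j)\ge0\quad(r>b),\qquad \sum_{r<j\le a}(x_j-\ell_j)\ge0\quad(r<a).\label{B2}
\end{align}
In particular,
\begin{equation}\label{ends}
\ell_a\le x_a<x_{a+1}\le\ell_{a+1},\qquad \ell_b\le x_b<x_{b+1}\le\ell_{b+1}.
\end{equation}
If $|B|\ge2$, then $x_{a+1}<\ell_{a+1}$ and $\ell_b<x_b$. We need two further properties.

\emph{Nesting.} Increasing $g$ adds a concave function to $Y$, so contact points remain contact points. For $g'>g$, the $g'$-blocks therefore subdivide the $g$-blocks. Between two contact points the majorant is that of the restriction of $Y$, so the subdivision of $B$ depends only on $x_B=(x_j)_{j\in B}$.

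\emph{Replacement.} Replace $x_B$ by an increasing tuple with the same extreme points and the same sum which again satisfies (\ref{B1}). For $2\le g'\le g$, the corresponding sequence $Y$ changes only on $a<r<b$, where it lies strictly below its chord both before and after. Hence no $g'$-block changes. For $g'>g$, nesting shows that no $g'$-block outside $B$ changes.

Put $g_k=2+1/k$, and say that a $g_k$-block has \emph{rank} $k$. It is \emph{large} if it has at least $2^k$ levels. Let $k_0$ be the least integer with $2^{k_0}\ge C_0m(\log m)^{16}$. By choosing $C_0=C_0(\beta)$ large, we can make
\begin{equation}\label{small}
\sup_{N\ge2^{k_0}}\frac{m(\log N)^{16}}{N}
\end{equation}
as small as we wish, uniformly in $m$. We assume this from now on.

For $k>k_0$, a pair $(B,k)$ is \emph{marked} if $B$ is a block of rank $k$ containing a large block of rank $k-1$. A \emph{contour} is a marked pair whose block is not contained in the block of a marked pair of higher rank. Every block lies in a $2$-block, which is finite, so every marked pair lies in a contour. Distinct contours are disjoint, by nesting. A contour $(B,k)$ with $N$ levels satisfies
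\begin{equation}\label{size}
2^{k-1}\le N<2^k,
\end{equation}
since otherwise the block of rank $k+1$ containing it would be marked. Thus $N$ determines $k$.

By (\ref{ends}), the spacing after a block is at most $g$, and the spacings inside a block of $N$ levels are less than $g(N+1)$. Consequently every spacing larger than
\[
R=3\cdot2^{k_0}
\]
lies inside a large block of rank $k_0$, and hence inside a contour.

\subsection{Repair of one block}

The next lemma, proved in Appendix A, replaces a contour by a signed combination of nearly regular configurations.

\begin{lemma}\label{Lrep}
Let $(B,k)$ be a contour of $x$ with $N$ levels. Put $h=N^{-4}$ and $M=1000\lceil\sqrt{mN}\rceil$. There are finitely many increasing tuples $x'_B$, called targets, and nonzero real weights $t(x_B,x'_B)$, depending measurably on $x_B$ alone, such that $\sum|t|\le3^N$ and
\[
\sum_{x'_B}t(x_B,x'_B)F(x')=F(x)
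\]
for every statistic $F$ of order $m$. Here $x'$ is $x$ with $x_B$ replaced by $x'_B$. Every target has the following properties.

(i) It has the same extreme points and the same sum as $x_B$, and arises from $x_B$ by moving levels by multiples of $h$.

(ii) Two levels of $x'$ at distance less than $h/2$ are both levels of $x$.

(iii) It satisfies (\ref{B1}), and $|x'_j-\ell_j|\le4M$ for $j\in B$.

(iv) The set $B$ contains no large block of $x'$ with rank in $[k_0,k)$.
\end{lemma}

We set $t=0$ for all other tuples. A repair always lowers the energy, however irregular the rest of the spectrum may be. This is proved in Appendix B.

\begin{lemma}\label{Len}
Every target satisfies $H(x)-H(x')\ge\Phi(N)$, where $\Phi(N)=cN^2/(\log N)^4$.
\end{lemma}

\subsection{The combined repair}

Fix $\Lambda$ and the levels outside it. Call a contour \emph{inner} if its span lies in $\Lambda$. Let $K(x,\cdot)$ be the product of the kernels $t$ over the inner contours of $x$. It preserves statistics of order $m$, because each factor does. We show that (\ref{image}) is nonnegative.

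By the replacement property, changing a block $B$ of rank $k$ can affect only the marked pairs of rank at most $k$ contained in $B$. By Lemma \ref{Lrep}(iv), a target has no such pairs. So repairing a contour removes it, leaves the other contours unchanged, and creates none. In particular, $q(x')=0$ whenever $x'$ has an inner contour.

Now let $x'$ have no inner contour. A \emph{polymer} is a triple $\gamma=(B,k,v)$ with two properties: the configuration $x^\gamma$ obtained from $x'$ by putting $v$ on $B$ has $(B,k)$ as an inner contour, and $t_\gamma=t(v,x'_B)\ne0$. Write $N_\gamma=|B|$. By Lemma \ref{Lrep}(i), at most $(4N^5)^N$ polymers have a given set $B$ of size $N$.

\begin{lemma}\label{Lbij}
The configurations $x$ with $K(x,x')\ne0$ are in bijection with the sets $X$ of polymers with pairwise disjoint blocks. The configuration $x^X$ corresponding to $X$ is obtained by making all its substitutions, and $K(x^X,x')=\prod_{\gamma\in X}t_\gamma$.
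\end{lemma}

\begin{pf}
If $K(x,x')\ne0$, repairing all inner contours of $x$ but one shows that this one defines a polymer.

Conversely, given $X$, make its substitutions one at a time. By replacement, each $B_\gamma$ remains a block of rank $k_\gamma$ throughout. The pair $(B_\gamma,k_\gamma)$ is marked in $x^X$, since this depends only on $v_\gamma$. A marked pair of higher rank containing it would be unaffected by all the substitutions. It would then be marked in $x^\gamma$, contrary to the definition of a polymer. So each $(B_\gamma,k_\gamma)$ is an inner contour of $x^X$. There are no others, since they would survive in $x'$.
\end{pf}

The energy is a sum over pairs, so
\[
H(x^X)-H(x')=\sum_{\gamma\in X}e_\gamma+\sum_{\{\gamma,\gamma'\}\subset X}J_{\gamma\gamma'},\qquad
J_{\gamma\gamma'}=-\iint\log|s-t|\,d\nu_\gamma(s)\,d\nu_{\gamma'}(t).
\]
Here $e_\gamma=H(x^\gamma)-H(x')$, and $\nu_\gamma$ is the difference of the counting measures of $x^\gamma$ and $x'$. Thus $q(x')=p(x')Z$, where $Z$ is the sum in Lemma \ref{Lpos} with
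\[
z(\gamma)=t_\gamma e^{-\beta e_\gamma},\qquad u(\gamma,\gamma')=\beta J_{\gamma\gamma'},
\]
and with $u=\infty$ when the two blocks intersect.

Repairing the contours of $x^X$ one after another and using Lemma \ref{Len} gives
\[
H(x^X)-H(x')\ge\sum_{\gamma\in X}\Phi(N_\gamma).
\]
This is the first condition in (\ref{KP}), with $b(\gamma)=\beta[e_\gamma-\Phi(N_\gamma)]\ge0$. It also gives
\[
|z(\gamma)|e^{b(\gamma)}\le3^{N_\gamma}e^{-\beta\Phi(N_\gamma)} .
\]

The primitive of $\nu_\gamma$ is bounded by $N_\gamma$ and is supported on a span of length at most $3N_\gamma$. Integration by parts in both variables yields $|J_{\gamma\gamma'}|\le9N_\gamma^2N_{\gamma'}^2/d^2$, where $d$ is the distance between the spans. Every span is longer than one, so at most $N$ polymer blocks of size $N$ start in a given unit interval. Therefore the sum of $\min(1,9\beta N_\gamma^2N^2/d^2)$ over the polymer blocks of size $N$ is at most $CN_\gamma N^2$.

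Take $a(\gamma)=N_\gamma$. The second sum in (\ref{KP}) is then at most
\[
CN_\gamma\sum_{N\ge2^{k_0}}N^2(12eN^5)^Ne^{-\beta\Phi(N)}\le N_\gamma
\]
when $C_0$ is large. Lemma \ref{Lpos} gives $q\ge0$.

It remains to check that the long gaps disappear in the limit. Under $Q_\Lambda$, a gap longer than $R$ that meets $[-t,t]$ lies in a contour that is not inner. In that case the span of some $2$-block meets $[-t,t]$ and is not contained in $\Lambda$. The kernel has total mass one and preserves the $2$-blocks and their spans. This last event therefore has the same probability under $Q_\Lambda$ as under $P$, and the probability tends to zero as $\Lambda\uparrow\R$.

The existence of an empty closed interval of length $R$ in $[-t,t]$ is an open event in the vague topology. Hence $Q_\infty$, and then the stationary limit, have all spacings at most $R$. Since replacing $m$ by $m+1$ affects only the constant, Theorem \ref{T1}(a) follows.

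\subsection{Lower bound on the largest gap}

Let $Q$ be stationary, agree with $P$ to order $m$, and have all spacings at most $L$. By (\ref{known}) and Chebyshev's inequality it is almost surely nonempty. So $L\ge1$ and $Q(\cN(L)=0)=0$. Let $r\in\{m,m+1\}$ be even. The Bonferroni inequalities read
\[
\sum_{j=0}^{r-1}(-1)^j\binom{\cN}{j}\le 1_{\{\cN=0\}}\le\sum_{j=0}^{r}(-1)^j\binom{\cN}{j}.
\]
The sum on the left has the same mean under $P$ and $Q$. If $m\ge CL$, then (\ref{known}) gives
\[
e^{-CL^2}\le P(\cN(L)=0)\le\mathbb E_P\binom{\cN(L)}{r}\le\sum_{j\ge m}2^je^{-j^2}.
\]
This fails when $m/L$ is large enough, which proves Theorem \ref{T1}(b).

\section{Beta ensemble with power-law gaps}

We now use (\ref{mob}) to open gaps. Constants in this section and in Appendix C may depend on $\beta$ and $m$.

\subsection{Opening one gap}

Let $s$ be a large integer. Put $D=s^3$, $W=[0,10s]$ and $V=[-D/2,D/2)$, and let $\Delta\in[s,2s]$. Suppose that each interval $[is,(i+1)s)$, $0\le i\le9$, holds between $s/2$ and $2s$ levels, and that $V$ holds at most $2D$ levels.

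Pair the levels of $[0,s)$, in order, with the first levels of $[5s,10s)$. \emph{Moving a pair} means shifting its left member by $\Delta$ and its right member by $-\Delta$. Let $x^S$ be the result of moving the pairs in $S$. The interval $(0,s)$ is empty in $x^{\rm all}$, but not in $x^S$ when $|S|\le m$.

Let $\Pi(x)$ be the product of $|x_i-x_j|^\beta$ over the pairs of levels in $V$. Call $x$ \emph{admissible} if the counting conditions above hold, no set of moves makes two levels coincide, and
\begin{equation}\label{adm}
\Pi(x^S)\ge s^{-\kappa_1}\Pi(x)\qquad\text{for all }|S|\le m .
\end{equation}
Admissibility depends only on the levels in $V$. The next lemma is proved in Appendix C.

\begin{lemma}\label{Ladm}
There is $\kappa_1$ such that, for every large $s$, some $\Delta\in[s,2s]$ makes $x$ admissible with $P$-probability at least $1/2$.
\end{lemma}

Moving a pair brings its members closer together and keeps their midpoint. This increases the product of their distances to any point outside $W$. So (\ref{adm}) implies $p(x)/p(x^S)\le s^{\kappa_1}$, whatever the levels outside $V$ are.

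For admissible $x$, define
\begin{equation}\label{open}
K_0(x,\cdot)=\delta_x+\lambda\delta_{x^{\rm all}}-\lambda\sum_{|U|\le m}\sum_{S\subset U}(-1)^{|U\setminus S|}\delta_{x^S},
\end{equation}
and put $K_0(x,\cdot)=\delta_x$ otherwise. By (\ref{mob}), $K_0$ preserves statistics of order $m$.

A given $x'$ equals $x^S$ for at most $(20s+1)^{2m}$ pairs $(x,S)$ with $x$ admissible and $|S|\le m$. Each occurs at most $(2s+1)^m$ times in (\ref{open}). Hence we can choose $\lambda=s^{-\kappa_2}$ so that the terms from the last sum contribute at most $1/3$, in total absolute value, to the weights
\[
w(x)=K_0(x,x')\,p(x)/p(x').
\]
The first term of (\ref{open}) contributes $1$, and the second contributes a nonnegative amount. It follows that
\begin{equation}\label{site}
\sum_x w(x)>0,\qquad \sum_x|w(x)|\le2\sum_x w(x).
\end{equation}

\subsection{Opening many gaps}

Let $\Lambda$ be a union of consecutive translates $V+iD$. Apply the translated kernel (\ref{open}) in each of them. The preimages of $x'$ are specified by one local choice $v_i$ in each translate, and
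\[
\frac{q(x')}{p(x')}=\sum_{(v_i)}\prod_iw_i(v_i)\prod_{i<j}\big[1+f_{ij}(v_i,v_j)\big],\qquad f_{ij}=e^{-\beta J_{ij}}-1 .
\]
As in Section II, integration by parts gives $|J_{ij}|\le Cs^4D^{-2}(i-j)^{-2}$. So $|f_{ij}|\le\epsilon_{ij}$ with $\sum_j\epsilon_{ij}\le\epsilon=Cs^{-2}$.

Divide by the positive number $\prod_i\sum_v w_i(v)$, expand the last product, and collect connected components. The result is a sum over families of disjoint sets $A$ of at least two indices. By (\ref{site}), their weights satisfy
\[
|z(A)|\le(2e^\epsilon)^{|A|}\sum_{\text{trees on }A}\ \prod_{\text{edges}}\epsilon_{ij}.
\]
By Cayley's formula, the trees with $r$ vertices containing a given index have total weight at most $e^r\epsilon^{r-1}$. For large $s$ we get
\[
\sum_{A\ni i}|z(A)|e^{|A|}\le\sum_{r\ge2}(2e^{2+\epsilon})^r\epsilon^{r-1}\le1 .
\]
Lemma \ref{Lpos}, with $b=0$, $a(A)=|A|$ and $u\in\{0,\infty\}$, shows that $q\ge0$.

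By (\ref{open}) and Lemma \ref{Ladm}, each interval $iD+(0,s)$ in $\Lambda$ is empty with $Q_\Lambda$-probability at least $\lambda/2$. The emptiness of an open interval is a closed event. So the stationary limit $Q^{(s)}$ satisfies $E(s/2)\ge\lambda s/(4D)$. For a large $s_0$, the mixture
\[
Q=\sum_{i\ge1}2^{-i}Q^{(2^is_0)}
\]
agrees with $P$ to order $m$ and satisfies $E(L)\ge cL^{-\kappa_3}$ for $L\ge1$.

Finally, any stationary process agreeing with $P$ to order $2$ satisfies
\[
\int_L^\infty T(s)\,ds=E(L)\le\frac{\Sigma^2(L)}{L^2},
\]
by the Palm formula and Chebyshev's inequality. This gives $T(s)\le2E(s/2)/s=O(s^{-3}\log s)$. In particular the spacing has a finite second moment, and the Cauchy--Schwarz inequality gives $E(L)^2\le CT(L)$. For the mixture, $T(L)\ge cL^{-2\kappa_3}$. This proves Theorem \ref{T2}.

\section{Applications}

\subsection{Thinned spectra}

In the thinned ensemble \cite{BP}, each level is kept independently with probability $f$, and the spectrum is rescaled to unit density. Exponential decay of the NND is regarded as a signature of this model \cite{XDP}. It cannot be deduced from the NV.

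\begin{corollary}
Let $\beta>0$, $0<f<1$ and $m\ge2$. The first $m$ correlation functions of thinned $\Sine$ are shared by a stationary process with bounded spacings, and also by one whose spacing tail is bounded below by a power law.
\end{corollary}

\begin{pf}
For the second process, thin the process of Theorem \ref{T2}. Thinning can only lengthen the spacing after a retained level.

For the first, start from Theorem \ref{T1}(a). Choose $r$ with $\theta=(1-f)^r\le1/2$. Cut the levels, with a uniformly random offset, into runs of $m+1$ groups of $r$ consecutive levels. Give a group the value $\xi=1$ if all its levels are removed, and $\xi=-\theta/(1-\theta)$ otherwise. Under independent removal, $\xi$ has mean zero and $|\xi|\le1$.

Independently in each run, multiply the law of the removals by $1-\xi_1\cdots\xi_{m+1}$. This is a probability law under which the run is never entirely removed. Any $m$ decisions miss one of the groups, so they remain independent with the original law. The first $m$ correlation functions are therefore those of ordinary thinning, and the spacings are bounded.
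\end{pf}

\subsection{Single spectra and the zeros of the zeta function}

Measured statistics are averages along one spectrum. Theorem \ref{T1} has a counterpart in that setting.

\begin{corollary}\label{Cseq}
For every $\beta>0$ and $m\ge2$ there is a sequence $0<x_1<x_2<\cdots$ with bounded gaps and unit density such that, for $2\le r\le m$ and every continuous $f$ with compact support,
\[
\lim_{L\to\infty}\frac1L\sum_{\substack{i_1,\dots,i_r\ \rm distinct\\ x_{i_1}\le L}}f(x_{i_2}-x_{i_1},\dots,x_{i_r}-x_{i_1})=\int f(y)\rho_r(0,y)\,dy ,
\]
where $\rho_r$ is the $r$-point correlation function of $\Sine$.
\end{corollary}

\begin{pf}
Take independent copies of the process of Theorem \ref{T1}(a) for order $2m$. Use the $i$th copy on $[t_{i-1},t_i)$, where $t_i=i(i+1)/2$. The resulting gaps are bounded.

Fix $f\ge0$. The sum over $x_{i_1}\in[t_{i-1},t_i)$, computed within the $i$th copy, has mean $i\int f\rho_r$ and variance $O(i^2)$. Since $\sum i^2/t_i^2<\infty$, Kolmogorov's strong law applies. The errors at the junctions have bounded absolute means, and $\sum1/t_i<\infty$. By Kronecker's lemma, their total up to $t_i$ is almost surely $o(t_i)$.

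This proves convergence along $L=t_i$, and monotonicity extends it to all $L$. The same argument with $r=1$ gives unit density. A countable dense family of test functions completes the proof.
\end{pf}

For $\beta=2$ and $m=2$ the limit is Montgomery's law $\rho_2(0,y)=1-(\sin\pi y/\pi y)^2$, conjectured for the unfolded zeros of the zeta function \cite{Mont}. That law forces arbitrarily small gaps. The zeros are also expected to have arbitrarily large gaps; on the Riemann hypothesis, gaps above $3.18$ mean spacings are known to occur infinitely often \cite{BM}. By Corollary \ref{Cseq}, unbounded gaps cannot be deduced from the pair correlation law alone, nor from the RMT correlations up to any fixed order, even with no restriction on the Fourier support of the test functions.

\section{Conclusion}

The independence of the two standard measures seen in soft spectra holds in an exact form for the tail of the NND. For every $\beta$, a stationary spectrum can have the NV of the $\beta$-ensemble at all lengths, and any finite number of its correlation functions, while its spacings are bounded or have a tail as heavy as a power law. A measurement of long spacings therefore tests something that no fixed number of correlation functions can establish.

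We have not determined the exact order of the least bound in Theorem \ref{T1}, its value for $m=2$, or the best exponent in Theorem \ref{T2}. Nor have we shown that the processes can be taken ergodic.

\appendix

\section{Construction of the targets}

We prove Lemma \ref{Lrep}. Relabel so that $B=\{1,\dots,N\}$, and put $g=g_k$, $I=[x_1,x_N]$ and $G=\lceil\sqrt{mN}\rceil$. Then $M=1000G$ and $m\le G$. By (\ref{ends}),
\[
g(N-1)<|I|<g(N+1)\le3N .
\]
By (\ref{small}), $M(\log N)^8/N$ is as small as we wish.

\emph{The profile.} Put $\sigma_1=x_1$ and $\sigma_N=x_N$. Put $\sigma_j=x_1+1$ for $2\le j\le M$, and $\sigma_j=x_N-1$ for $N+1-M\le j<N$. For $M\le j\le N+1-M$, interpolate by an arithmetic progression. Its step is $g'=g+O(G/N)\le3$.

\emph{Matching the sums.} Divide $\{2,\dots,N-1\}$ into $G$ groups according to the residue modulo $G$. For a nondecreasing sequence with values in $[0,|I|]$, the sum over one group differs from $1/G$ of the total by at most $|I|$. This is seen by writing the sequence as a superposition of step functions. Apply it to $x_j-x_1$ and to $\sigma_j-x_1$. By (\ref{ends}), the two totals differ by
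\[
\tfrac N2\,|\ell_1+\ell_N-x_1-x_N|\le\tfrac12Ng\le|I| .
\]
So the defect $d=\sum(x_j-\sigma_j)$ of each group satisfies $|d|\le3|I|$.

If $d\ge0$, add $d/6$ to the six $\sigma_j$ of that group with $2\le j\le6G+1$. If $d<0$, add it to the six with $N-6G\le j<N$. The resulting positions $y^0_j$, $2\le j<N$, lie in $[x_1+1,x_N-1]$ and have the same sum as the $x_j$ in every group.

\emph{Rounding.} We choose $y_j\in x_j+h\Z$ successively, at distance at least $h/2$ from all the $x_i$, $i\in B$, and from all earlier $y_i$. Each of these points excludes at most one value. For all but the last two members of a group, we can therefore take $|y_j-y_j^0|\le2Nh$.

We prescribe the sum of the last two so that the group keeps its sum. A choice of the first in its coset then puts the second in its own coset, and at most $4N+1$ choices are excluded. So we can arrange
\[
|y_j-y^0_j|\le2N^2h+5Nh<1/2
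\]
for every $j$. Taking the nearest permitted value each time, with ties broken to the left, makes the construction measurable.

Let each group have first position $(y_j)$ and second position $(x_j)$, with $x_1$ and $x_N$ fixed. Equation (\ref{mob}) defines the weights, and $\sum|t|\le3^G\le3^N$. The targets are the sorted tuples $x^S$, $|S|\le m$, with nonzero weight. Properties (i) and (ii) hold by construction.

\emph{Property (iii).} The groups in $S$ contain at most $m(N/G+1)\le2G$ levels. A target thus arises from the profile by moving at most $8G$ points within $I$, and the others by less than $1/2$. Extend $\sigma$ by its end values. Then
\begin{equation}\label{sort}
\sigma_{j-8G}-\tfrac12\le x'_j\le\sigma_{j+8G}+\tfrac12,\qquad\text{so}\qquad|x'_j-\sigma_j|\le25G .
\end{equation}
Since $|\sigma_j-\ell_j|\le3M$, we get $|x'_j-\ell_j|\le4M$.

The difference $\ell_j-\sigma_j$ is at least $2j-3$ for $2\le j\le M$. It is at least $gM-4$ at $j=M$, at least $-gM$ at $j=N+1-M$, and affine in between. Also $x'_1<\ell_1$, and $x'_j\le x_1+3/2<\ell_2$ for $2\le j\le M-8G$. With (\ref{sort}) this gives
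\[
\ell_j-x'_j\ \begin{cases}>0,&1\le j\le N/4,\\ \ge M/2,&M\le j\le N/4,\\ \ge-29G,&N/4<j\le(N+1)/2.\end{cases}
\]
The middle range contributes at least $NM/16$, which outweighs the last range. So (\ref{B1}) holds for $r\le(N+1)/2$. The reflected argument and the equality of the total sums give it for the remaining $r$.

\emph{Property (iv).} Let $i<j$ be in $B$. The interval $[x'_i+1,x'_j-1]$ contains $n\ge(x'_j-x'_i-2)/g'-1$ consecutive points of the middle progression of the profile. At most $m(n/G+1)$ of their indices belong to groups in $S$. The others give levels of $x'$ strictly between $x'_i$ and $x'_j$. Hence
\[
x'_j-x'_i\le g''(j-i)+4m,\qquad g''=\frac{g'}{1-m/G}=g+O(G/N)\le\frac{g_k+g_{k-1}}2 .
\]
Suppose $\{i,\dots,j\}$ is a block of $x'$ of rank $k'\in[k_0,k)$. Then $x'_j-x'_i>g_{k'}(j-i)$ by (\ref{ends}), while $g_{k'}-g''\ge1/[2k'(k'+1)]$. So the block has at most $8mk'(k'+1)$ levels. This is less than $2^{k'}$ by (\ref{small}). \hfill$\square$

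\section{Energy estimate}

We prove Lemma \ref{Len}, with the notation of Appendix A. Put $\delta=g_{k-1}-g_k$, which is comparable to $(\log N)^{-2}$ by (\ref{size}).

\emph{Regularization.} Let $\varepsilon=h/2$. Put $\varpi(r)=r^{-2}$ for $r\ge\varepsilon$, and continue $\varpi$ to $[0,\varepsilon]$ by its tangent line. Then $\varpi$ is convex and decreasing, and $\varpi(r)\le r^{-2}$. Let $\cL$ be the even continuous function with $\cL''=\varpi$ on $(0,\infty)$ and $\cL(t)=-\log t$ for $t\ge\varepsilon$. It decreases on $[0,\infty)$, and $\cL(0)\le C\log N$.

The difference $-\log|t|-\cL(t)$ is nonnegative and vanishes for $|t|\ge\varepsilon$. By Lemma \ref{Lrep}(ii), it contributes at least as much to the energy of $x$ as to that of $x'$. It is therefore enough to bound from below the energy difference $\Delta H$ computed with $\cL$.

Let $\mu$ be the counting measure of $\ell_1,\dots,\ell_N$. Let $\mu+\nu_0$ and $\mu+\nu_1$ be those of $x_B$ and $x'_B$. Define
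\[
u_i(t)=\int(t-s)_+\,d\nu_i(s),\qquad \Psi_i(y)=\int\cL(y-t)\,d\nu_i(t),\qquad \langle\alpha,\alpha'\rangle=\iint\cL(s-t)\,d\alpha(s)\,d\alpha'(t).
\]
Each $\nu_i$ has zero mass and zero first moment, so $u_i$ is supported in $I$. We have $|u_0'|\le N$, and $|u_1'|\le3M$ by Lemma \ref{Lrep}(iii). Since $\sum_{j\in B}(t-x_j)_+=\max_{0\le r\le N}(rt-\sum_{j=1}^rx_j)$, condition (\ref{B1}) gives $u_0\ge0$. In this notation,
\begin{equation}\label{dec}
\Delta H=\tfrac12\langle\nu_0,\nu_0\rangle+\langle\nu_0,\mu\rangle-\tfrac12\langle\nu_1,2\mu+\nu_1\rangle+\sum_{j\notin B}(\Psi_0-\Psi_1)(x_j).
\end{equation}

\emph{Depth of the contour.} Put $\varphi_r=\sum_{j=1}^r(\ell_j-x_j)\ge0$ for $0\le r\le N$. The contour contains a block $\{a'+1,\dots,b'\}$ of step $g+\delta$ with $b'-a'\ge N/2$. By (\ref{B1}) for that block, $\varphi$ lies on $[a',b']$ above the quadratic of second difference $-\delta$ which agrees with it at $a'$ and $b'$. Thus $\varphi_r\ge\delta(r-a')(b'-r)/2$ there, and
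\begin{equation}\label{depth}
\int u_0=\frac12\sum_{j\in B}(x_j^2-\ell_j^2)\ge\sum_{j\in B}\ell_j(x_j-\ell_j)=g\sum_r\varphi_r\ge c\delta N^3 .
\end{equation}

\emph{The main term.} For $|t|\le|I|$, Taylor's formula gives
\[
\cL(t)=\text{const}-\frac{|t|}{|I|}+\int_0^{|I|}(r-|t|)_+\varpi(r)\,dr .
\]
The kernels $(r-|t|)_+$ are positive definite, and $-\iint|s-t|\,d\nu_0(s)\,d\nu_0(t)=2\int(u_0')^2$. By (\ref{depth}),
\begin{equation}\label{main}
\tfrac12\langle\nu_0,\nu_0\rangle\ge\frac1{|I|}\int(u_0')^2\ge\frac{(\max u_0)^2}{|I|^2}\ge\frac{(\int u_0)^2}{|I|^4}\ge c\delta^2N^2 .
\end{equation}

\emph{The target.} For $y\in I$, integration by parts bounds $|\Psi_1(y)|$ by $\sup|u_1'|$ times the variation of $\cL$ on $[-3N,3N]$. This is at most $CM\log N$. The measure $2\mu+\nu_1$ is positive with mass $2N$, so
\begin{equation}\label{targ}
|\langle\nu_1,2\mu+\nu_1\rangle|\le CMN\log N .
\end{equation}

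\emph{The exterior.} For $y$ at distance $d>0$ from $I$, we have $\Psi_i(y)=\int u_i(t)\varpi(|y-t|)\,dt$. Moreover,
\[
\int_0^{3N}r\,\varpi(r+d)\,dr\le\frac{CN^2\log N}{(d+N)^2}.
\]
The Lipschitz bounds on $u_i$ and (\ref{depth}) therefore give
\begin{equation}\label{psi}
\frac{c\delta N^3}{(d+N)^2}\le\Psi_0(y)\le\frac{CN^3\log N}{(d+N)^2},\qquad|\Psi_1(y)|\le\frac{CMN^2\log N}{(d+N)^2}.
\end{equation}
Hence $|\Psi_1|\le\eta\Psi_0$ outside $I$, where $\eta=CM\log N/(\delta N)<1$.

To the right of $I$, the function $\Psi_0$ is convex and decreasing. For $j>N$, both $x_j$ and $\ell_j$ lie there, by (\ref{ends}). So
\[
\Psi_0(x_j)-\Psi_0(\ell_j)\ge-\Psi_0'(\ell_j)(\ell_j-x_j).
\]
The coefficients $-\Psi_0'(\ell_j)$ are nonnegative and nonincreasing. Summation by parts and (\ref{B2}) give $\sum_{j>N}\Psi_0(x_j)\ge\sum_{j>N}\Psi_0(\ell_j)$. The same holds on the left. Using (\ref{psi}) once more,
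\begin{equation}\label{ext}
\sum_{j\notin B}(\Psi_0-\Psi_1)(x_j)\ge(1-\eta)\sum_{j\notin B}\Psi_0(\ell_j)\ge\sum_{j\notin B}\Psi_0(\ell_j)-C\eta N^2\log N .
\end{equation}

\emph{The lattice term.} By the product formula for the sine,
\[
\langle\nu_0,\mu\rangle+\sum_{j\notin B}\Psi_0(\ell_j)=\sum_{j\in\Z}\Psi_0(\ell_j)=\int\mathcal V\,d\nu_0,
\]
where
\[
\mathcal V(t)=-\log\Big|\sin\frac{\pi(t-\ell_0)}g\Big|+\sum_{j\in\Z}\big[\log|t-\ell_j|+\cL(t-\ell_j)\big],
\]
extended by continuity. Since $|\mathcal V|\le C\log N$, this term is at least $-CN\log N$.

Substituting this bound and (\ref{main}), (\ref{targ}), (\ref{ext}) into (\ref{dec}) gives
\[
\Delta H\ge\frac{cN^2}{(\log N)^4}-CMN(\log N)^4 .
\]
Because $M(\log N)^8/N$ is small, the second term is at most half of the first. \hfill$\square$

\section{Admissible configurations}

We prove Lemma \ref{Ladm}. Take $\Delta$ uniform on $[s,2s]$, independently of the spectrum. It suffices to show that $x$ is then admissible with probability tending to one. The counting conditions hold with such probability, by (\ref{known}). So do the following three statements.

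(a) For all levels $x_i,x_j\in W$, both $|x_i-x_j-\Delta|$ and $|x_i-x_j-2\Delta|$ are at least $s^{-2}$. Indeed, there are $O(s^2)$ pairs, and each fails with probability $O(s^{-3})$.

(b) The weight $\omega_V$ of (\ref{DLR}) lies between $1/2$ and $2$ on $W$. To see this, write, for $t\in W$,
\[
\beta^{-1}\log\omega_V(t)=-t\lim_{r\to\infty}\sum_{x_j\notin V,\,|x_j|\le r}x_j^{-1}+O\Big(s^2\sum_{x_j\notin V}x_j^{-2}\Big).
\]
By integration by parts and (\ref{known}), the limit has absolute mean $O(D^{-1}\log D)$. The last sum has mean $4/D$.

(c) Let $r_j(t)$ be the factor by which the density (\ref{DLR}) changes when $x_j$ is moved to $t$. Then $\sum_{x_j\in W}\int_Wr_j(t)\,dt\le s^3$. Indeed, exchanging the variables $t$ and $x_j$ shows that this sum has mean $|W|^2$.

Assume all these statements. Put
\[
\chi(t)=\prod_{x_i\in V}(t-x_i),\qquad\chi_j(t)=\frac{\chi(t)}{t-x_j},\qquad A=\max_W|\chi| .
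\]
By Markov's inequality for polynomials, a polynomial $\psi$ of degree at most $2D$ satisfies $\max_W|\psi'|\le s^5\max_W|\psi|$. In particular, $|\chi_j|$ is at least half its maximum over $W$ on a subinterval of length $s^{-5}/2$. By (b), $r_j(t)\ge\frac14|\chi_j(t)/\chi'(x_j)|^\beta$ on $W$. So (c) gives $\max_W|\chi_j|\le s^C|\chi'(x_j)|$. Consequently, for every $x_j\in W$,
\[
s^{-C}A\le|\chi'(x_j)|\le s^5A,\qquad\max_W|\chi''|\le s^{10}A .
\]

There is therefore $\tau=s^{-C'}\le s^{-2}$ such that
\[
|\chi(t)|\ge\tfrac12|t-x_j|\,|\chi'(x_j)|\qquad\text{for }t,x_j\in W,\ |t-x_j|\le\tau .
\]
In particular, the levels in $W$ are more than $\tau$ apart. Since $\log|\chi|$ is concave between consecutive zeros, $|\chi(t)|\ge s^{-C}A$ whenever $t$ lies between two levels of $W$ and is at distance at least $\tau$ from every level. The new positions $x'_j=x_j\pm\Delta$ lie in $[s,9s)$. By (a) and the counting conditions, they all have this property, and no two of them coincide.

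Finally, with products over the at most $2m$ moved levels,
\[
\Big(\frac{\Pi(x^S)}{\Pi(x)}\Big)^{1/\beta}=\prod_j\frac{|\chi(x'_j)|}{\Delta\,|\chi'(x_j)|}\ \prod_{i<j}\frac{|x'_i-x'_j|\,|x_i-x_j|}{|x'_i-x_j|\,|x_i-x'_j|}.
\]
By the preceding bounds and (a), every factor is at least $s^{-C}$. This proves (\ref{adm}). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Mehta} M. L. Mehta, \textit{Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004).
\bibitem{BGS} O. Bohigas, M. J. Giannoni, and C. Schmit, Phys. Rev. Lett. \textbf{52}, 1 (1984).
\bibitem{Mont} H. L. Montgomery, Proc. Sympos. Pure Math. \textbf{24}, 181 (1973).
\bibitem{DE} I. Dumitriu and A. Edelman, J. Math. Phys. \textbf{43}, 5830 (2002).
\bibitem{VV1} B. Valk\'o and B. Vir\'ag, Invent. Math. \textbf{177}, 463 (2009).
\bibitem{KS} R. Killip and M. Stoiciu, Duke Math. J. \textbf{146}, 361 (2009).
\bibitem{John} S. G. G. Johnston, arXiv:2601.04869.
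\bibitem{VV2} B. Valk\'o and B. Vir\'ag, Ann. Probab. \textbf{38}, 1263 (2010).
\bibitem{XDP} R. Xie, W. Deng, and M. P. Pato, \textit{Random matrices applications to soft spectra}, arXiv preprint (2020).
\bibitem{BP} O. Bohigas and M. P. Pato, Phys. Rev. E \textbf{74}, 036212 (2006).
\bibitem{Lenard} A. Lenard, Commun. Math. Phys. \textbf{30}, 35 (1973).
\bibitem{CL} O. Costin and J. L. Lebowitz, arXiv:cond-mat/0405519.
\bibitem{KLS} T. Kuna, J. L. Lebowitz, and E. R. Speer, J. Stat. Phys. \textbf{129}, 417 (2007).
\bibitem{ABR} C. Aistleitner, V. Blomer, and M. Radziwi{\l\l}, \textit{Triple correlation and long gaps in the spectrum of flat tori}, J. Eur. Math. Soc. \textbf{26} (2024).
\bibitem{AC} D. Altman and Z. Chase, arXiv preprint on gaps in sequences with Poisson pair correlations (2022).
\bibitem{LR} J. C. Lagarias and B. Rodgers, Ann. Appl. Probab. \textbf{31}, 351 (2021).
\bibitem{DHLM} D. Dereudre, A. Hardy, T. Lebl\'e, and M. Ma\"{\i}da, Commun. Pure Appl. Math. \textbf{74}, 172 (2021).
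\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich, and R. Peled, arXiv:1201.3261.
\bibitem{SS} A. D. Scott and A. D. Sokal, J. Stat. Phys. \textbf{118}, 1151 (2005).
\bibitem{NV} J. Najnudel and B. Vir\'ag, arXiv:1904.00858.
\bibitem{HV} D. Holcomb and B. Valk\'o, Ann. Inst. H. Poincar\'e Probab. Stat. \textbf{53}, 1181 (2017).
\bibitem{DM} L. Dumaz and M. Malvy, arXiv:2603.15289, Section 2.
\bibitem{KP} R. Koteck\'y and D. Preiss, Commun. Math. Phys. \textbf{103}, 491 (1986).
\bibitem{PY} A. Procacci and S. A. Yuhjtman, Lett. Math. Phys. \textbf{107}, 31 (2017).
\bibitem{Uel} D. Ueltschi, \textit{An improved tree-graph bound}, arXiv:1705.05353.
\bibitem{BBBB} R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, \textit{Statistical Inference under Order Restrictions} (Wiley, New York, 1972).
\bibitem{BM} H. M. Bui and M. B. Milinovich, Q. J. Math. \textbf{69}, 403 (2018).
\end{thebibliography}
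\end{document}
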